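# Opposite outcomes of symmetric and asymmetric dilution in an oscillator associative memory with phase lag near π/2

Claude

*Autonomous unpublished manuscript*

**Abstract.** Oscillator memories with symmetric and asymmetric dilution have been predicted to share their macroscopic properties, apart from a frequency shift due to the Onsager reaction term. We construct an example in which their overlaps with the stored pattern differ by almost the largest possible amount. The dilution is strong, the phase lag is within order $\epsilon$ of $\pi/2$, and the load per connection is $\epsilon^2$. For every $\delta>0$ we give symmetric unimodal frequency densities for which the same cue, with wrapped Cauchy noise, leads to an overlap above $1-\delta$ under symmetric dilution and below $\delta$ under asymmetric dilution. The symmetric system still retrieves at any fixed multiple of this load. The results are rigorous in the limit $N\to\infty$ followed by $\epsilon\to0$, on arbitrarily long bounded intervals of the relaxation time $\epsilon t$.

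---

Phase oscillators are a basic model of collective rhythms [1]. With uniform coupling, the effects of scattered frequencies and of a phase lag are well understood [2]. When the couplings store many patterns, each oscillator also receives a random crosstalk field, and much less is known.

Part of the crosstalk is the oscillator's own signal, returned by the network. This is the *Onsager reaction term* (ORT). Aonishi and Okada [3] proposed to isolate it by comparing symmetric and asymmetric dilution. Assuming a steady state and neglecting microscopic memory, they obtained the same order parameter equations for both systems, for symmetric unimodal frequency densities and a general lag, including the limit of strong dilution. In their theory the ORT changes only the rotation frequency. Their simulations, at lag $\pi/20$, show only a slight difference in capacity.

Reciprocity has also been studied for oscillators with zero-mean random couplings [4–7]. Simulations and weak-coupling cavity expansions show that it affects the response function [6] and the rate of phase-space contraction [7]. Real antisymmetric couplings preserve volume [5,8]. For binary neurons the two dilutions have different phase diagrams, with predicted zero-temperature capacities per connection of $2/\pi$ and $1$ [9,10]. We know of no rigorous separation of the two oscillator memories by their overlap.

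In this paper we show that, for strong dilution and a lag near $\pi/2$, the type of dilution can decide whether the pattern is retrieved at all. The crosstalk drives a slow glassy motion of the phases, and any contraction of phase space by that motion reduces the overlap. To leading order, the contraction vanishes for symmetric dilution and has a positive rate for asymmetric dilution. We use the variables and Lyapunov function of Watanabe and Strogatz [11], in the Möbius form of [12], and the continuation to complex frequencies of Ott and Antonsen [13]. A formal perturbation theory in these variables was developed in [14].

The system is that of [3]:

$$\dot\phi_i=\omega_i+\mathrm{Im}\big[e^{i\beta_0}\bar s_i\,(Js)_i\big],\qquad s_i=e^{i\phi_i},\tag{1}$$

$$J_{ij}=\frac{c_{ij}}{cN}\,\mathcal K_{ij},\qquad \mathcal K_{ij}=\sum_{\mu=1}^p\xi_i^\mu\bar\xi_j^\mu,\qquad J_{ii}=0 .\tag{2}$$

The $\xi_i^\mu$ are independent and uniform on the unit circle. Each $c_{ij}$ is $1$ with probability $c$ and $0$ otherwise. The $c_{ij}$ are independent, except that $c_{ij}=c_{ji}$ for symmetric dilution. Shifting the phases, we take $\xi_i^1=1$. The overlaps are $m^\mu=N^{-1}\sum_i\bar\xi_i^\mu s_i$, and we write $m=m^1$ and $\alpha=p/N$.

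We let $c\to0$ with $\alpha/c\to M^2\epsilon^2$, where $M\ge0$. All results hold for both of the following versions of this limit.

- **Hebbian version.** We use (2) with $d=cN=(\log N)^{3/2}$ and $p=1+\lfloor M^2\epsilon^2d\rfloor$.
- **Glass version.** As in the glass oscillator limit of [3], dilution is replaced by additive noise: $J_{ij}=1/N+\epsilon W_{ij}$. Here $W$ is a GUE matrix (symmetric case) or a complex Ginibre matrix (asymmetric case), with $\mathbb E|W_{ij}|^2=M^2/N$.

Let $\ell_\Delta(\omega)=\Delta/[\pi(\omega^2+\Delta^2)]$. Fix $0<\kappa\le1$, $0\le\theta\le1$ and $\Delta>0$. The lag $\beta_0\in(0,\pi/2)$ and the density of the independent natural frequencies are given by

$$\cos\beta_0=\kappa\epsilon,\qquad g(\omega)=(1-\theta\epsilon)\frac{e^{-\omega^2/2\epsilon^2}}{\sqrt{2\pi}\,\epsilon}+\theta\epsilon\,\ell_\Delta(\omega).\tag{3}$$

This density is symmetric and unimodal. We call its two populations the *core* and the *pedestal*. Every oscillator carries an independent standard normal variable $y_i$, and $\omega_i=\epsilon y_i$ on the core.

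The cue consists of independent initial phases, independent also of $J$ and the frequencies. They have the wrapped Cauchy density $P_{r_0}/2\pi$, where

$$P_z(s)=\frac{1-|z|^2}{|1-\bar zs|^2}.$$

The overlap of the cue is $r_0\in(0,1)$.

We use the slow time $\tau=\epsilon t$, with a prime for $d/d\tau$, and fix any $T<\infty$. The symbol $o(1)$ denotes an error that is uniform on $0\le\tau\le T$ in the following sense: with probability tending to one as $N\to\infty$, it is bounded by a number that tends to zero with $\epsilon$. Brackets $\langle\cdot\rangle$ denote the average over oscillators, and $\|f\|^2=\langle|f|^2\rangle$.

We first put the local field in a common form.

**Lemma 1.** *Fix $\epsilon$. Along the solution of (1),*

$$Js=m+\epsilon Ws+e,\tag{4}$$

*where $W$ depends only on the patterns and couplings and is Hermitian in the symmetric case. With probability tending to one, its operator norm is at most a constant $B=B(M)$. Moreover $\int_0^t\|e\|\to0$ in probability for every $t$. The decomposition also holds, with $\|e\|\to0$, at each fixed step of the Euler scheme for (1).*

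*Proof.* In the glass version $e=0$ and the norm bound is standard. In the Hebbian version put $W_{ii}=0$ and

$$\epsilon W_{ij}=d^{-1}(c_{ij}-c)\,\mathcal K_{ij}\,\mathbf 1\{|\mathcal K_{ij}|\le(\log N)^{7/8}\}.$$

We use the following bound [15, Corollary 3.12 and Remark 3.13]. Let a real symmetric $n\times n$ matrix have independent centered entries on and above the diagonal, bounded by $\sigma_*$, whose variances sum to at most $\sigma^2$ in each row. Then its norm exceeds $C\sigma+x$ with probability at most $n\exp(-x^2/C\sigma_*^2)$, where $C$ is universal.

Condition on the patterns, and apply this to the symmetric dilations of the real and imaginary parts of the two triangles of $\epsilon W$. Hoeffding's inequality allows $\sigma^2=2p/d$ with probability tending to one, and $\sigma_*=(\log N)^{-5/8}$. This proves the norm bound.

The remainder $e$ consists of a diagonal term of size $p/N$, the discarded entries, and $\sum_{\mu\ge2}\xi^\mu m^\mu$. Since $\mathcal K_{ij}/\sqrt p$ is uniformly sub-Gaussian, the absolute row sums of the discarded entries have second moment at most $Cp^2\exp[-(\log N)^{1/4}/C]\to0$.

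It remains to bound $m^\mu$ for $\mu\ge2$. As $d\gg\log N$, with probability tending to one all in- and out-degrees are at most $2d$ and $\max_i\sum_j|J_{ij}|\le C\sqrt d$. For the latter bound, note that the $\mathcal K_{ij}$ in row $i$ are independent given $\xi_i$. Equation (1) is then $C\sqrt d$-Lipschitz in the supremum norm. Its Picard iterate of order $k=\lceil d^{3/5}\rceil$, started from free rotation, has error at most $(C\sqrt d\,t)^{k+1}/(k+1)!\le e^{-k}$ for large $N$.

Condition on the graph, the frequencies and the cue. For this iterate, $\bar\xi_i^\mu s_i$ depends only on the patterns within distance $k$ of $i$. It is centered, because $J$ is unchanged by $\xi^\mu\to-\xi^\mu$. Hence the iterate satisfies

$$\mathbb E|m^\mu|^2\le(4d)^{2k+1}/N=N^{-1+o_N(1)}.$$

Since $p=O(d)$, the sum of the $|m^\mu|$ is negligible. The same locality argument applies to Euler iterates. ∎

The field $Ws$ is not uniformly bounded, so we need a substitute for a Lipschitz estimate. If $|u|=|v|=1$ pointwise and $R>0$, then

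$$\|\bar uWu-\bar vWv\|\le(B+R)\|u-v\|+2\mathcal T_R(v),\qquad \mathcal T_R(v)=\|(|Wv|-R)_+\|.\tag{5}$$

For asymmetric dilution we can take $N\to\infty$ at once. Let $X_\infty$ be the probability space generated by the data of one oscillator (its population, $y$, $\omega$ and $s(0)$) and by an independent sequence $\zeta_1,\zeta_2,\dots$ of independent standard complex Gaussians. On this space $\langle\cdot\rangle$ means expectation.

Choose an orthonormal basis of $L^2(X_\infty)$, and let the linear operator $W$ send its $n$th element to $M\zeta_n$. The variables $Wf$ form a circular Gaussian family, independent of the oscillator's data, with $\|Wf\|=M\|f\|$. In particular $\mathcal T_R(v)\le Ce^{-R^2/C}$.

**Lemma 2.** *Equation (1), with $Js=\langle s\rangle+\epsilon Ws$, has a unique solution on $X_\infty$. For fixed $\epsilon$, the overlap of the asymmetric system converges in probability to $\langle s(t)\rangle$, uniformly on bounded time intervals.*

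*Proof.* Compare an interpolated Euler scheme of step $\eta$ with a solution, or with a finer scheme. The natural frequencies cancel in the phase difference. During one step $s$ changes in norm by at most $\eta_1=\|\min(2,\eta|\omega|)\|+C\eta$, which tends to zero with $\eta$. By (5) and Gronwall's inequality, the phase difference has norm at most

$$C\big(R\eta_1+e^{-R^2/C}\big)e^{CR}\qquad(R\ge1)\tag{6}$$

on a fixed time interval. Letting $\eta\to0$ and then $R\to\infty$ gives existence and uniqueness.

By Lemma 1, the same estimate applies as $N\to\infty$ once we know the following. For the Euler iterates $s^0,\dots,s^j$, the empirical law of $(\omega,s^0,Js^0,\dots,Js^j)$ converges to its counterpart on $X_\infty$, together with the second moments of the fields. We prove this by induction on $j$.

In the glass version we use Gaussian conditioning [16]. Orthonormalize $s^0,s^1,\dots$ successively. Each new vector is determined by the data and by the images of the earlier vectors under $W$. The images are therefore independent Gaussian vectors, independent of the data. The $Ws^l$ are linear combinations of them, with bounded coefficients that factor the Gram matrix of the $s^l$. That matrix converges by induction. The law of large numbers, which is uniform over bounded coefficients, completes the step.

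In the Hebbian version we argue as in [9]. Except with probability $N^{-1+o_N(1)}$, the incoming neighborhoods of fixed depth of two given oscillators can be coupled to independent Galton–Watson trees. On a tree, the edge variables $\xi_i^\mu\bar\xi_k^\mu$ with $\mu\ge2$ are independent and uniform. The fields $d^{-1}\sum_k\mathcal K_{ik}s_k^l$ at a root are thus sums over about $d$ independent subtrees. Here $\mathcal K_{ik}-1$ is rotation invariant, has variance $p-1$, and is independent of its subtree. The central limit theorem gives the required joint law. Independence of the two roots and bounded fourth moments give the empirical convergence. ∎

From now on we work either in the finite symmetric system or on $X_\infty$, where $B=M$ and $e=0$. Let $q$ be the fraction of pedestal oscillators. We may assume $\|y\|\le2$, $|q-\theta\epsilon|\le\epsilon^2$ and $\int_0^{T/\epsilon}\|e\|\,dt\le\epsilon^2$.

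We next remove the motion caused by the signal field $h=e^{i\beta_0}m$. Define $z$ and $\Theta$ by

$$\dot z=\tfrac12(h-\bar hz^2),\quad z(0)=r_0,\qquad\dot\Theta=\mathrm{Im}(h\bar z),\quad\Theta(0)=0.$$

Put $r=|z|$, $Z=ze^{-i\Theta}$ and $S=se^{-i\Theta}$, and define $u=e^{i\psi}$ through

$$S=\frac{u+Z}{1+\bar Zu}=\sum_{k\ge0}S_ku^k,\qquad S_0=Z,\quad S_k=(1-r^2)(-\bar Z)^{k-1}\ \ (k\ge1).\tag{7}$$

The cue makes $u(0)$ uniform on the circle. If $\dot\phi=\mathrm{Im}(h\bar s)+V$, direct differentiation gives

$$\dot\psi=PV,\qquad\frac{d}{dt}\log P=\mathrm{Re}(\bar hs)+QV,\tag{8}$$

where

$$P=P_z(s)=\frac{|1+\bar Zu|^2}{1-r^2},\qquad Q=\partial_\phi\log P_z(s)=\frac{i(\bar Zu-Z\bar u)}{1-r^2}.$$

Let $\Lambda(r)=-\log(1-r^2)$, and define $r_1<1$ by $\Lambda(r_1)=\Lambda(r_0)+(3+2B)T+1$. Let $T_1$ be the smaller of $T$ and the first slow time at which $r=r_1$. Constants $C$ may now depend on $T$ and the fixed parameters, but not on $\epsilon$ or $N$. We measure the nonuniformity of $u$ by

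$$n(u)=\sum_{k\ge1}r_1^{k-1}|\langle u^k\rangle|.$$

This function is Lipschitz in $L^2$, and (7) gives $|m-z|\le n(u)$ up to time $T_1$.

The averaged equations involve $a=(1+r^2)/(1-r^2)$, $x=\mathrm{Re}(W1)$, and

$$F(r,u)=ay+(a-1)x+\mathrm{Re}(\bar uWu),$$

$$\gamma_k(u)=-\mathrm{Im}\langle\bar u^k\,W(u^k)\rangle,\qquad\Pi=\epsilon^{-1}\langle\mathbf 1_{\rm ped}\,\mathrm{Re}(\bar hs)\rangle.$$

With $w_0=r^2$, $w_1=-r^2(2-r^2)$ and $w_k=(1-r^2)^2r^{2k-2}$ for $k\ge2$, put

$$L(\tau)=\Lambda(r_0)+\int_0^\tau\Big[\kappa r^2-\Pi+\sum_{k\ge0}w_k\gamma_k(u)\Big].\tag{9}$$

Since $\sum_k|w_k|=2r^2(2-r^2)\le2$, we have $|L'|\le3+2B$.

**Lemma 3.** *For $\tau\le T_1$, on the core,*

$$\psi(\tau)=\psi(0)+\int_0^\tau F(r,u)+e_1+e_2,\qquad\langle|e_1|\rangle\le C\sqrt\epsilon,\quad\|e_2\|\le C\int_0^\tau n(u).\tag{10}$$

*Moreover,*

$$|\Lambda(r(\tau))-L(\tau)|\le C\Big(\sup_{[0,\tau]}n(u)+\sqrt\epsilon\Big).\tag{11}$$

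*Proof.* On the core, (8) holds with $V=\epsilon f+O(\epsilon^2|WS|+|e|)$, where $f=y+\mathrm{Re}(\bar SWS)$. The quantity $\mathcal H=\langle\mathbf 1_{\rm core}\log P\rangle$ equals $\Lambda(r)+O(n+\epsilon)$. Because $\mathrm{Re}(\bar hm)=\kappa\epsilon|m|^2$, it satisfies

$$\mathcal H'=\kappa r^2-\Pi+\langle Qf\rangle+O\big(n+\sqrt\epsilon+\|e\|/\epsilon\big).$$

It therefore suffices to average $Pf$ and $\langle Qf\rangle$.

From $h=iz+O(n+\epsilon)$ we obtain $\dot Z=\frac i2(1-r^2)Z+O(n+\epsilon)$. Divide time into consecutive intervals $[t_j,t_{j+1}]$ of length $4\pi/(1-r(t_j)^2)\le C$. Within one interval $u$ changes in norm by $O(\sqrt\epsilon)$, since the core moves at speed $O(\epsilon)$ and the pedestal has mass $O(\epsilon)$. Meanwhile $Z$ makes one uniform revolution, up to an error $O(n+\sqrt\epsilon)$.

The functions $Pf$, $Qf$ and $F$ are Lipschitz in $Z$ with values in $L^2$. By the Cauchy–Schwarz inequality, they are also Lipschitz in $u$ from $L^2$ to $L^1$. We may thus replace $Pf$ and $\langle Qf\rangle$ by their averages over $\arg Z$ at fixed $r$ and $u$, with the errors stated in (10) and (11). The last incomplete interval contributes $O(\epsilon)$.

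The average of $P$ is $a$. Also

$$P\bar S=\frac{\bar u+2\bar Z+\bar Z^2u}{1-r^2},$$

and $S_k$ is proportional to $e^{i(1-k)\arg Z}$. The average of $P\bar S\,WS$ is therefore $\bar uWu+2r^2(1-r^2)^{-1}W1$. This gives $F$.

The average of $Q$ is zero. With $S_{-1}=S_{-2}=0$,

$$Q\bar S=\frac{i}{1-r^2}\sum_{k\ge-1}(\bar Z\bar S_{k+1}-Z\bar S_{k-1})\,\bar u^k.$$

On multiplying by $\sum_lS_lW(u^l)$ and averaging, only the terms $k=l$ survive. By (7), their coefficients are $iw_k$. Hence $\langle Qf\rangle$ averages to $\sum_kw_k\gamma_k$. ∎

To use (11), we must show that $u$ stays uniformly distributed. We compare it with the glass oscillator

$$\chi'=F(\varrho(\tau),v),\qquad v=e^{i\chi},\qquad v(0)=u(0),\tag{12}$$

where $\varrho:[0,T]\to[0,r_1]$ is continuous and nonrandom. On $X_\infty$ the function $r$ is itself nonrandom, and we take $\varrho=r$, frozen after $T_1$.

**Lemma 4.** *In both systems $n(u)=o(1)$, and $T_1=T$ for small $\epsilon$. Consequently $|m|=r+o(1)$ and $\Lambda(r)=L+o(1)$. On $X_\infty$ we also have $\|u-v\|=o(1)$, and $\gamma_k(v)=0$ for $k\ne1$.*

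*Proof.* Set $R=\sqrt{\log(1/\epsilon)}$. We claim that some $\varrho$ within $\epsilon$ of $r$ on $[0,T_1]$ satisfies

$$n(v)\le\epsilon,\qquad\mathcal T_R(v)\le Ce^{-R^2/C}+\epsilon\qquad(\tau\le T).\tag{13}$$

In the symmetric system, the divergence of (12) is $\mathrm{Im}\sum_{i\ne j}\bar v_iW_{ij}v_j=0$. Given $W$ and $y$, the vector $v(\tau)$ is therefore uniform on the torus at every time. It follows that $\mathbb E\,n(v)=O(N^{-1/2})$. The rows of $W$ have Euclidean norm at most $B$, so Hoeffding's inequality gives $\mathbb E\,\mathcal T_R(v)\le Ce^{-R^2/C}$. The Poincaré inequality on the torus bounds the variance of $\mathcal T_R(v)$ by $B^2/N$.

Both quantities are Lipschitz in $\tau$, uniformly in $N$. Hence (13) holds with probability tending to one for each fixed $\varrho$. Since $|\dot z|\le1$, the possible functions $r$ admit a finite $\epsilon$-net independent of $N$. A union bound proves the claim.

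On $X_\infty$, equation (12) is solved by Euler iteration, as in (6). Suppose that the joint law of the iterates $v^{(0)},\dots,v^{(j)}$ is invariant under a common rotation. They are then orthogonal to $1$. The circular Gaussians $Wv^{(0)},\dots,Wv^{(j)}$ are thus independent of $(x,y,v(0))$. Rotating them together with $v(0)$ rotates all iterates up to $v^{(j+1)}$. By induction, the law of the path $v$ is rotation invariant. Hence $n(v)=0$, and (13) holds.

For $k\ge2$, this invariance makes $v(\tau)^k$ orthogonal to $1$ and to the whole path $v$. Therefore $W(v(\tau)^k)$ is independent of $(x,y,v(0),Wv)$, and these variables determine $v$. This gives $\gamma_k(v)=0$. Also $\gamma_0=-\mathrm{Im}\langle W1\rangle=0$.

In either system, subtract (12) from (10). Use (5), (13), the bound $n(u)\le n(v)+C\|u-v\|$, and $\|\min(2,|e_1|)\|^2\le2\langle|e_1|\rangle$. The pedestal adds $O(\sqrt\epsilon)$. We obtain

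$$\|u-v\|(\tau)\le C\big(\epsilon^{1/4}+\epsilon^{1/C}\big)+(C+R)\int_0^\tau\|u-v\|.$$

Since $e^{RT}$ grows more slowly than any power of $1/\epsilon$, Gronwall's inequality gives $\|u-v\|=o(1)$ and $n(u)=o(1)$ up to $T_1$. By (11) and the choice of $r_1$, the value $r_1$ is never reached. ∎

The pedestal contains oscillators in resonance with the signal, and they damp the overlap. Their effect is described by the smooth function

$$D(r)=\int_{-1}^1\ell_\Delta\Big(\frac{1+r^2}{2}+r\eta\Big)\sqrt{1-\eta^2}\,d\eta.$$

**Lemma 5.** *Uniformly over subintervals $I\subset[0,T]$,*

$$\int_I\Pi\le\theta\int_Ir^2D(r)+o(1).$$

*On $X_\infty$ the two sides agree up to $o(1)$.*

*Proof.* We may assume $\theta>0$. Consider a window of fixed length $K>1$ in the original time. By Lemma 4, $h$ is within $o(1)$ of a field of constant modulus $r$ rotating at frequency $\Omega=(1+r^2)/2$. The crosstalk $\epsilon Ws$ has mean modulus at most $\epsilon B/\sqrt q=o(1)$ on the pedestal, and $e$ is negligible there as well.

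In the frame of the rotating field, the pedestal oscillators therefore follow

$$\dot Y=i\nu Y+\tfrac r2(1-Y^2),\qquad\nu=\omega-\Omega,\tag{14}$$

and $\mathrm{Re}(\bar hs)=r\,\mathrm{Re}\,Y$, with errors of mean $o(1)$. The Gronwall constant in this comparison does not depend on $\omega$.

For real $\omega$, the time-$K$ map of (14) is the Möbius map with matrix

$$\begin{pmatrix}A_1&A_2\\ \bar A_2&\bar A_1\end{pmatrix}=\exp\frac K2\begin{pmatrix}i\nu&r\\ r&-i\nu\end{pmatrix},$$

and $\int_0^Kr\,\mathrm{Re}\,Y\,dt=2\log|\bar A_2Y(0)+\bar A_1|$. Put $\sigma=\sqrt{(r^2-\nu^2)_+}$. The explicit exponential gives $|A_1|^2-|A_2|^2=1$, $|A_2|\le\frac K2e^{K\sigma/2}$ and $|A_1|\ge\frac12e^{K\sigma/2}$. For $|Y(0)|\le1$ it follows that

$$K\sigma+2\log\frac{1-|Y(0)|}{2}\le\int_0^Kr\,\mathrm{Re}\,Y\,dt\le K\sigma+2\log(1+K).\tag{15}$$

The mean of $\sigma$ over the pedestal tends to $r^2D(r)$, uniformly in $r$. Sum the upper bound over the windows, and let $\epsilon\to0$ and then $K\to\infty$. This proves the inequality.

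On $X_\infty$ the driving field is independent of $\omega$. For a given field and initial value, $s(t)$ extends to a bounded holomorphic function of $\omega$ in the upper half-plane. Its Lorentzian average is thus the solution with $\omega=i\Delta$. On each window this solution is again approximated by (14).

For $\omega=i\Delta$, equation (14) gives $d|Y|^2/dt\le1-(1+2\Delta)|Y|^2$. After one unit of time, $1-|Y|$ therefore exceeds a positive constant depending only on $\Delta$. From then on, $Y$ is the Lorentzian average of the real-frequency solutions started from that same point. The lower bound in (15) now gives the reverse inequality. ∎

We can now state the laws for the overlap. Let $\rho_\kappa$ solve

$$\rho'=\tfrac12\rho(1-\rho^2)\big[\kappa-\theta D(\rho)\big],\qquad\rho(0)=r_0.\tag{16}$$

We use this notation for any real value of the subscript.

**Theorem 1 (symmetric dilution).** *In either version of strong dilution, with the parameters (3) and the wrapped Cauchy cue, for every fixed $M\ge0$,*

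$$|m(\tau/\epsilon)|\ge\rho_\kappa(\tau)-o(1)\qquad(0\le\tau\le T).$$

*If $\theta=0$, then $|m(\tau/\epsilon)|=\rho_\kappa(\tau)+o(1)$.*

*Proof.* Since $W$ is Hermitian, every $\gamma_k(u)$ vanishes. The functions $L$ are uniformly Lipschitz. Take any sequence $\epsilon\to0$ and any realizations satisfying the preceding estimates, and pass to a uniformly convergent subsequence. By Lemmas 4 and 5, the limit satisfies $L=\Lambda(r)$ and

$$L'\ge r^2[\kappa-\theta D(r)]$$

almost everywhere, with equality if $\theta=0$. The right side is a Lipschitz function of $L\ge0$, and the corresponding equation is (16). The comparison principle completes the proof. ∎

For asymmetric dilution one term of the sum in (9) survives. Its integral

$$\Sigma(\tau)=\int_0^\tau\gamma_1(v)$$

is the mean logarithmic contraction of the phase of an oscillator in (12). The crosstalk in (12) is as strong as the frequency spread when $M=1$, so we bound $\Sigma$ without a weak-coupling expansion.

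**Lemma 6.** *There are absolute constants $b_0,C_0>0$ such that on $X_\infty$, for $M=1$ and small $\epsilon$,*

$$\Sigma(\tau)\ge b_0\int_0^\tau(1-r^2)-C_0\qquad(0\le\tau\le T).$$

*Proof.* All constants in this proof are absolute. Put $\zeta=iWv$, so that $\|\zeta\|=1$. For a parameter $\lambda$ with $\mathrm{Im}\,\lambda\ge0$, let $Y_\lambda$ solve

$$Y'=i[a\lambda+(a-1)x]\,Y+\tfrac12(\zeta-\bar\zeta Y^2),\qquad Y(0)=0.\tag{17}$$

It remains in the unit disc. The function

$$I(\lambda)=\int_0^\tau\mathrm{Re}\langle\bar\zeta Y_\lambda\rangle$$

is bounded and continuous on the closed upper half-plane, and harmonic inside it.

The path $v$ solves the differential equation in (17) with $\lambda=y$. The variables $y$, $v(0)$ and $(x,\zeta)$ are independent. Solutions are holomorphic in their initial value, so averaging $v$ over the uniform $v(0)$ gives $Y_y$. Hence

$$\Sigma(\tau)=\int_{\mathbb R}I(\lambda)\,\frac{e^{-\lambda^2/2}}{\sqrt{2\pi}}\,d\lambda.\tag{18}$$

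Equation (17) implies

$$\big[-\log(1-|Y|^2)\big]'=\mathrm{Re}(\bar\zeta Y)-2a\,\mathrm{Im}\lambda\,\frac{|Y|^2}{1-|Y|^2},$$

and therefore

$$I(\lambda)\ge2\,\mathrm{Im}\lambda\int_0^\tau a\|Y_\lambda\|^2\ge0.\tag{19}$$

Put $A=\int_0^\tau a^{-1}$. By the Cauchy–Schwarz inequality and (19), for $k>0$,

$$I(ik)\le\int_0^\tau\|Y_{ik}\|\le\Big(\frac{A\,I(ik)}{2k}\Big)^{1/2},\qquad\text{so}\qquad I(ik)\le\frac A{2k}.\tag{20}$$

For a lower bound we use the weight $G=e^{-L}$. By Lemma 4, $1/2\le aG\le3$ for small $\epsilon$. Also $|G'|\le5G$ and $\|\zeta'\|=\|v'\|\le3a$. Multiply (17), at $\lambda=i$, by $G\bar\zeta$. Take the expectation and integrate the term containing $Y'$ by parts:

$$\frac12\int_0^\tau G=G\langle\bar\zeta Y\rangle\Big|_\tau+\int_0^\tau\Big\langle\Big[-(G\bar\zeta)'+aG\bar\zeta-i(a-1)Gx\bar\zeta+\tfrac12G\bar\zeta^2Y\Big]Y\Big\rangle.$$

The square bracket has norm at most $C$, because $x$ and $\zeta$ are Gaussian and $|Y|\le1$. With (20), this gives $A/4\le3+C\sqrt{A\,I(i)}$. Thus $I(i)\ge b_1A-C$ for some $b_1>0$.

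Choose $k$ with $k^{-2}\le b_1/2$. The function

$$\ell_1(\lambda)-\frac2k\,\ell_k(\lambda)=\frac1\pi\Big(\frac1{\lambda^2+1}-\frac2{\lambda^2+k^2}\Big)$$

is bounded, and is negative for $|\lambda|\ge k$. The Gaussian density therefore dominates $b_2$ times this function, for some $b_2>0$. Since $I\ge0$, equation (18) and the Poisson formula give

$$\Sigma(\tau)\ge b_2\Big[I(i)-\frac2kI(ik)\Big]\ge b_2\Big(\frac{b_1}2A-C\Big).$$

Finally, $a^{-1}\ge(1-r^2)/2$. ∎

**Theorem 2 (asymmetric dilution).** *In either version of strong dilution, with the parameters (3) and the wrapped Cauchy cue, the following hold for $0\le\tau\le T$.*

*(a) For every fixed $M\ge0$,*

$$\rho_{\kappa-2M}(\tau)-o(1)\le|m(\tau/\epsilon)|\le\rho_{\kappa+2M}(\tau)+o(1).$$

*(b) Let $M=1$, and suppose that for some $b>0$*

$$\frac{\kappa-\theta D(r)}{2-r^2}-b_0(1-r^2)\le-b\qquad(0\le r\le1).\tag{21}$$

*Then*

$$|m(\tau/\epsilon)|\le\frac{\sqrt2\,e^{C_0}r_0}{1-r_0^2}\,e^{-b\tau}+o(1).$$

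*Proof.* By Lemma 2 we may work on $X_\infty$. Along any sequence $\epsilon\to0$, choose a subsequence on which the Lipschitz functions $L$ and $\Sigma$ converge uniformly. We have $|\gamma_k(u)-\gamma_k(v)|\le2Mk\|u-v\|$. Lemmas 4 and 5 then show that the limits satisfy $L=\Lambda(r)$ and, almost everywhere,

$$L'=r^2\big[\kappa-\theta D(r)-(2-r^2)\Sigma'\big].\tag{22}$$

Since $|\Sigma'|\le M$, comparison gives (a). It also shows that $r$ stays positive.

Put $\Phi(r)=\log\big[r\sqrt{2-r^2}/(1-r^2)\big]$. Then $d\Phi/d\Lambda=1/[r^2(2-r^2)]$, and (22) becomes

$$\big[\Phi(r)+\Sigma\big]'=\frac{\kappa-\theta D(r)}{2-r^2}.\tag{23}$$

Lemma 6 and (21) give $\Phi(r(\tau))\le\Phi(r_0)+C_0-b\tau$. As $r\le e^{\Phi(r)}$, this proves (b). ∎

For $M=0$, Theorem 2(a) identifies $\rho_\kappa$ as the overlap of a network that stores a single pattern. Theorem 1 therefore says that symmetric crosstalk causes no loss of overlap in this limit, however large $M$ is. If $\ell_\Delta$ is replaced by its tail $\Delta/\pi\omega^2$, then $D=2\Delta/(1-r^2)$ and (16) reduces to the Ott–Antonsen equation [13].

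It remains to choose parameters for which the two systems behave in opposite ways.

**Theorem 3.** *For every $\delta\in(0,1/2)$ there are $\kappa,\theta,\Delta>0$ in (3) with the following property. For every $r_0\in(0,1)$ there is a time $\tau_0$ such that, for every $T>\tau_0$, every $M\ge0$ and all sufficiently small $\epsilon$, the bounds below hold throughout $\tau_0/\epsilon\le t\le T/\epsilon$ with probability tending to one as $N\to\infty$. They apply to both versions of strong dilution, started from the wrapped Cauchy cue of overlap $r_0$.*

| Dilution | Load $\alpha/c=M^2\epsilon^2$ | Overlap |
|---|---|---|
| symmetric | any fixed $M$ | $\lvert m(t)\rvert\ge1-\delta$ |
| asymmetric | $M=1$ | $\lvert m(t)\rvert\le\delta$ |
| asymmetric | $M\le\kappa/8$ | $\lvert m(t)\rvert\ge1-\delta$ |

*Proof.* For $r\le1-\delta/2$, the argument of $\ell_\Delta$ in $D(r)$ is at least $(1-r)^2/2\ge\delta^2/8$. Hence $D(r)\le32\Delta/\delta^4$. On the other hand, for $\Delta\le1/2$,

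$$D(1)=\int_0^2\ell_\Delta(\omega)\sqrt{\omega(2-\omega)}\,d\omega\ge\frac{\sqrt\Delta}{5\pi},$$

as one sees by keeping only $\Delta\le\omega\le2\Delta$. For small $\Delta$ we can therefore fix the ratio $\theta/\kappa$ so that

$$\theta D(r)\le\kappa/2\quad(r\le1-\delta/2),\qquad\theta D(1)>\kappa.$$

The first term of (21) is then negative on some interval $[r_2,1]$, where $r_2<1$ depends only on $\Delta$ and this ratio. Keeping the ratio fixed, take $\kappa$ so small that $\kappa,\theta\le1$ and $\kappa<b_0(1-r_2^2)$. The left side of (21) is now negative on all of $[0,1]$, so (21) holds by compactness. Theorem 2(b) gives the second row.

In the other two cases, Theorems 1 and 2(a) bound the overlap below by $\rho_{3\kappa/4}-o(1)$. This function satisfies $\rho'\ge\kappa\rho(1-\rho^2)/8$ whenever $\rho\le1-\delta/2$. After a finite time, independent of $M$ and $T$, it is therefore at least $1-\delta/2$ and remains so. ∎

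The example also produces a large acceleration effect. By (1) and (4),

$$\langle\dot\phi-\omega\rangle=|m|^2\sin\beta_0+O(\epsilon+\|e\|).$$

Take $M=1$ and average over any unit time interval in the window of Theorem 3. The mean frequency shift of the symmetric system then exceeds that of the asymmetric system by at least $1-2\delta-o(1)$, although the load per connection $\epsilon^2$ is arbitrarily small.

In conclusion, the equivalence between the two dilutions proposed in [3] cannot be extended to the retrieval dynamics for all lags and all symmetric unimodal frequency densities. The gap between the two overlaps has no uniform bound smaller than one, and it persists for arbitrarily many relaxation times. Nor is there a bound on the ratio between a load at which the symmetric system retrieves and one at which the asymmetric system fails.

Equation (23) shows the mechanism. The Gaussian part of the crosstalk contracts phase space and drains the overlap. With symmetric dilution the full local field, which includes the ORT, produces no such contraction at leading order. Our proofs require strong dilution and take $\epsilon\to0$ before $T\to\infty$. They do not settle the limit $t\to\infty$ at fixed $\epsilon$, or a fixed dilution such as $c=1/2$.

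---

[1] Y. Kuramoto, *Chemical Oscillations, Waves, and Turbulence* (Springer, 1984).

[2] H. Sakaguchi and Y. Kuramoto, Prog. Theor. Phys. **76**, 576 (1986).

[3] T. Aonishi and M. Okada, *Acceleration effect caused by the Onsager reaction term in a frustrated coupled oscillator system*, arXiv preprint (1999).

[4] H. Daido, Phys. Rev. Lett. **68**, 1073 (1992).

[5] J. C. Stiller and G. Radons, Phys. Rev. E **58**, 1789 (1998).

[6] A. Prüser and A. Engel, arXiv:2408.12988.

[7] I. León and D. Pazó, arXiv:2507.05168.

[8] R. Hanai, Phys. Rev. X **14**, 011029 (2024).

[9] B. Derrida, E. Gardner and A. Zippelius, Europhys. Lett. **4**, 167 (1987).

[10] T. L. H. Watkin and D. Sherrington, Europhys. Lett. **14**, 791 (1991).

[11] S. Watanabe and S. H. Strogatz, Physica D **74**, 197 (1994).

[12] S. A. Marvel, R. E. Mirollo and S. H. Strogatz, Chaos **19**, 043104 (2009); B. Chen, J. R. Engelbrecht and R. Mirollo, arXiv:1707.00713.

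[13] E. Ott and T. M. Antonsen, Chaos **18**, 037113 (2008).

[14] V. Vlasov, M. Rosenblum and A. Pikovsky, arXiv:1601.07170.

[15] A. S. Bandeira and R. van Handel, Ann. Probab. **44**, 2479 (2016).

[16] E. Bolthausen, Commun. Math. Phys. **325**, 333 (2014).
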